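# Post-decision value classes against an arbitrary opponent: regret analysis by tropical rank

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The UCRL2 algorithm of Jaksch et al. (2010) learns a Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$ by estimating its transition kernel. Wan (n.d.) adapts it to kernels that depend on a state-action pair only through one of $Y$ post-decision states. The resulting regret bound is $\tilde O(D\sqrt{SYT}+\sqrt{SAT})$.

Backgammon, one of Wan's motivating examples, shows two limits of this bound. An opponent need not behave like a fixed kernel. Also, $Y$ is so large that programs use a class of evaluation functions instead of a table (Tesauro, 1995). We determine which classes make learning possible when the only assumption is that the class contains a correct evaluation function.

Let $\mathcal S$ be countable, let $\mathcal A$ have $A$ elements, let $\mathcal Y$ be any set, and let $H\ge1$. The learner knows:

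- a post-decision map $f:\mathcal S\times\mathcal A\to\mathcal Y$;
- rewards $r(s,a)\in[0,1]$;
- a baseline evaluation $b(s,a)\in[0,3H]$, possibly zero;
- a nonempty class $\mathcal H\subseteq[0,H]^{\mathcal Y}$ of corrections to the baseline.

At time $t$ the learner sees $s_t$, chooses $a_t$, earns $r_t=r(s_t,a_t)$ and reaches $y_t=f(s_t,a_t)$. An opponent who knows the whole history then chooses the law of $s_{t+1}$. This choice is not observed, and there are no resets.

For $g:\mathcal Y\to\mathbb R$ put

$$Lg(s)=\max_a\{r(s,a)+b(s,a)+g(f(s,a))\},\qquad X_t(g)=Lg(s_{t+1})-b(s_t,a_t)-g(y_t).$$

Let $\mathcal F_t$ be the history up to $a_t$. Our only assumption on the opponent is a Bellman inequality: for some unknown $h^*\in\mathcal H$ and $\rho^*\in[0,1]$,

$$\mathbb E[X_t(h^*)\mid\mathcal F_t]\ge\rho^*\quad\text{for all }t.\tag{R}$$

Greedy play with respect to $h^*$ would earn at least $\rho^*T-O(H)$ in expectation. The regret is $\Delta(T)=\sum_{t\le T}(\rho^*-r_t)$.

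### 1.1 Examples

- *Post-decision MDPs.* With $b=0$, the optimal gain and the post-decision bias satisfy (R) with equality.
- *Backgammon.* Suppose that at $y$ the opponent picks a law from an unknown set $\mathcal P(y)$. If $h^*\in\mathcal H$ solves $\rho^*+h^*(y)=\inf_{p\in\mathcal P(y)}\mathbb E_{s\sim p}Lh^*(s)$ with $b=0$, then (R) holds against every strategy. Regret is then measured against the value of the game.
- *General MDPs.* Take $\mathcal Y=\mathcal S\times\mathcal A$, $f$ the identity and $b=1-r$. Then (R) holds whenever $\mathcal H$ contains a solution $q^*$ of the average-reward optimality equation. Nothing else is required of the transitions.

### 1.2 Main results and contributions

A *menu* is a list of options $(y_1,c_1),\dots,(y_k,c_k)$, where $y_i\in\mathcal Y$ and $c_i\in\mathbb R$ is a price. A function $h$ *$\varepsilon$-prefers* option $i$ if

$$h(y_i)-c_i>h(y_j)-c_j+\varepsilon\quad\text{for all }j\ne i.$$

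A *$(k,K)$-tree* is a complete $k$-ary tree of depth $K$ with a $k$-option menu at each internal node, one option per child. A class *$\varepsilon$-shatters* the tree if, for every root-to-leaf path, some member $\varepsilon$-prefers the path's option at each of its nodes. Two quantities, possibly infinite, govern the regret:

- $\mathrm{rk}_\varepsilon\ge1$ is the largest $k$ such that $\mathcal H$ $\varepsilon$-shatters a $(k,1)$-tree. It is a margin version of the tropical rank of the matrix $(h(y))_{h,y}$ (Develin et al., 2005).
- $\mathrm{dp}_\varepsilon\ge0$ is the largest $K$ such that $\mathcal H$ $\varepsilon$-shatters a $(2,K)$-tree. It is the sequential fat-shattering dimension (Rakhlin et al., 2015) of the differences $h(y)-h(y')$.

Below, $c$ and $C$ denote positive universal constants.

**Theorem 1.** *Let $\varepsilon>0$ be such that $\mathrm{rk}_\varepsilon$ and $\mathrm{dp}_\varepsilon$ are finite, and let $T$ and $\delta\in(0,1)$ be given. Against every opponent satisfying (R), the algorithm of Section 2 has, with probability at least $1-\delta$,*

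$$\Delta(T)\le13\varepsilon T+C\sqrt{H\,\mathrm{rk}_\varepsilon\,(\mathrm{dp}_\varepsilon+1)\,T\log(8AT/\delta)}.$$

**Theorem 2.** *Suppose that $\mathcal H$ $\varepsilon$-shatters a $(k,K)$-tree, with $\varepsilon>0$, $k\ge2$ and $K\ge1$. Let $T\ge20$. There is a problem $(\mathcal S,\mathcal A,f,r,b)$ with $k$ actions in which every learner, against some opponent satisfying (R), has*

$$\mathbb E\,\Delta(T)\ge c\min\{T,\ \varepsilon T,\ \sqrt{HkKT}\}.$$

Let $R_T(\mathcal H)$ be the minimax expected regret, in the worst case over problems with at most $T$ actions. We apply Theorem 1 with $\delta=1/T$, and Theorem 2 with either $K=1$ or $k=2$.

**Corollary 3.** *For every class $\mathcal H$ and every $T\ge20$,*

$$c\sup_{0<\varepsilon\le1}\min\Big\{\varepsilon T,\sqrt{H\max\{\mathrm{rk}_\varepsilon-1,\mathrm{dp}_\varepsilon\}\,T}\Big\}\le R_T(\mathcal H)\le C\inf_{\varepsilon>0}\Big\{\varepsilon T+\sqrt{H\,\mathrm{rk}_\varepsilon(\mathrm{dp}_\varepsilon+1)\,T\log T}\Big\}.$$

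*In particular, $R_T(\mathcal H)=o(T)$ if and only if $\mathrm{rk}_\varepsilon$ and $\mathrm{dp}_\varepsilon$ are finite for every $\varepsilon>0$.*

This criterion depends on the class alone. It involves no Bellman completeness, coverage or mixing condition. It has the following consequences, in which $\tilde O$ hides logarithms of $A,H,T,1/\delta$ and, in (b) and (d), of the finite cardinalities involved.

**Corollary 4.** *Assume (R).*

*(a) Max-plus features. Let $\phi_1,\dots,\phi_d:\mathcal Y\to[-\infty,0]$ satisfy $\max_j\phi_j\equiv0$, and let $\mathcal H=\{\max_j(\theta_j+\phi_j):\theta\in[0,H]^d\}$. Then regret $\tilde O(d\sqrt{HT})$ is attainable, whatever $\mathcal S$ and $\mathcal Y$ are. For $d\ge3$ and $T\ge Hd^4$, some choices of features and problem force regret $\Omega(d\sqrt{HT})$.*

*(b) Hidden traps. Let $\mathcal Y$ be finite and let $h_0\in[0,H]^{\mathcal Y}$ be known. Let $\mathcal H$ consist of the functions $0\le h\le h_0$ that differ from $h_0$ in at most $k\ge1$ places. Then regret $\tilde O(k\sqrt{HT})$ is attainable.*

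*(c) Linear features. Let $\mathcal H=\{y\mapsto(1+\langle\theta,y\rangle)/2\}$, with $\theta$ and $y$ on the unit sphere of $\mathbb R^d$ and $d$ sufficiently large. Then $R_T(\mathcal H)\ge cT$ for $20\le T\le e^{cd}$.*

*(d) Tables. Let $\mathcal S,\mathcal Y$ be finite, $b=0$ and $\mathcal H=[0,H]^{\mathcal Y}$. Let the rewards be random in $[0,1]$ with unknown fixed means $r(s,a)$. Then regret $\tilde O(\sqrt{HY\min\{S,Y\}\,T}+\sqrt{SAT})$ is attainable.*

Parts (a) and (c) separate two classes with $d$ parameters. The max-plus linear class is learnable from realizability alone, while the ordinary linear class needs exponentially many steps. Part (d) strengthens Wan's bound and allows an adaptive opponent, provided a bound $H$ on the bias span is known. A known diameter bound supplies one.

The upper bounds are statistical. We make no claim of computational efficiency.

### 1.3 Preliminaries

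Fix $\varepsilon$ and write $m=\mathrm{rk}_\varepsilon$ and $\ell=\mathrm{dp}_\varepsilon$. For $V\subseteq\mathcal H$, let $\ell(V)$ be the same depth computed for $V$, with $\ell(\emptyset)=-1$.

Fix $y_0\in\mathcal Y$ and put $\bar h=h-h(y_0)$. Neither preferences nor $X_t$ change when a constant is added to a function. For nonempty $V$ define

$$g_V(y)=\sup\{x:\ \ell(\{h\in V:\bar h(y)\ge x\})=\ell(V)\}\in[-H,H],$$

$$V^+(y)=\{h\in V:\bar h(y)>g_V(y)+3\varepsilon\},\qquad V^-(y)=\{h\in V:\bar h(y)<g_V(y)-3\varepsilon\}.$$

This is a version of the optimal predictor of Littlestone (1988).

**Lemma 5.** *For every $y$, we have $\ell(V^+(y))<\ell(V)$ and $\ell(V^-(y))<\ell(V)$.*

*Proof.* The first inequality follows from the definition of $g_V$. For the second, choose $x>g_V(y)-\varepsilon$ such that $V'=\{h\in V:\bar h(y)\ge x\}$ has depth $\ell(V)$. Consider the menu $(y,g_V(y)-2\varepsilon),(y_0,0)$. Members of $V'$ $\varepsilon$-prefer the first option, and members of $V^-(y)$ $\varepsilon$-prefer the second. If $V^-(y)$ also had depth $\ell(V)$, then $V$ would shatter a tree of depth $\ell(V)+1$. □

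## 2 Algorithm with balanced evaluation functions

The algorithm tests candidate values $\rho$ of the gain. Each test, called a *run*, is divided into episodes.

A run maintains finitely many *experts*. Expert $e$ has a nonempty set $V_e\subseteq\mathcal H$, a weight $w_e>0$ and a function $g_e=g_{V_e}$. We write $W=\sum_ew_e$ and $\bar w=w/W$.

Within an episode, the learner plays greedily for a single function $v$. We choose $v$ so that a loss at any post-decision state counts against a fixed share of the experts.

### 2.1 Construct a balanced function

Given $v$, the *supporters* of $y$ are the experts

$$N(y)=\{e:\ g_e(y)-v(y)\ge\sup_{y'}(g_e-v)(y')-7\varepsilon\}.$$

Call $v$ *balanced* if $\bar w(N(y))\ge1/(2m)$ for every $y\in\mathcal Y$.

If $e\in N(y_t)$, put $z=\sup(g_e-v)$. Then $g_e\le v+z$ everywhere and $g_e(y_t)\ge v(y_t)+z-7\varepsilon$. Hence, whatever $s_{t+1}$ is,

$$X_t(v)\ge X_t(g_e)-7\varepsilon.\tag1$$

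The next lemma is the main step. It shows that a large rank is the only obstruction to balance.

**Lemma 6.** *For any finite set of experts, at least one of the following holds.*

1. *There is a balanced $v:\mathcal Y\to[0,2H]$.*
2. *There are experts $e_0,\dots,e_m$ and a menu with $m+1$ options such that each $g_{e_i}$ $7\varepsilon$-prefers option $i$.*

*Proof.* Let $\beta=1/(2m)$. For a vector $z=(z_e)$, define

$$v_z(y)=\max\{x:\ \bar w\{e:g_e(y)-z_e\ge x\}\ge\beta\},\qquad G(z)_e=\sup_y\big(g_e(y)-v_z(y)\big).$$

A quantile is 1-Lipschitz in the supremum norm of its arguments. Therefore $G$ is continuous, and $v_z$ has span at most $2H$.

Any two coordinates of $G(z)$ differ by at most $2H$. So $z\mapsto G(z)-\min_eG(z)_e$ maps the cube $\prod_e[0,2H]$ into itself. Brouwer's theorem gives $z$ and $\lambda\in\mathbb R$ such that, with $v=v_z$,

$$\sup_y\big(g_e(y)-v(y)\big)=z_e+\lambda\quad\text{for all }e.$$

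Suppose that $\lambda\le7\varepsilon$. For each $y$, the experts with $g_e(y)-v(y)\ge z_e$ have mass at least $\beta$, and they all support $y$. Shifting $v$ into $[0,2H]$ gives the first alternative.

Suppose that $\lambda>7\varepsilon$. For each $e$, choose $y^e$ with $g_e(y^e)-v(y^e)>z_e+7\varepsilon$. Draw an arc $e\to e'$ whenever $g_{e'}(y^e)-v(y^e)>z_{e'}$. By the definition of the quantile, the out-neighbourhood of each expert has mass less than $\beta$. It contains the expert itself.

For any nonempty set $Q$ of experts, counting arcs in two ways gives

$$\sum_{e\in Q}\bar w_e\,\bar w(\mathrm{In}(e)\cap Q)=\sum_{e\in Q}\bar w_e\,\bar w(\mathrm{Out}(e)\cap Q)<\beta\,\bar w(Q).$$

So some $e\in Q$ has in-neighbours of mass less than $\beta$ in $Q$. Starting from the set of all experts, repeatedly select such an expert and delete its in- and out-neighbours. Each round deletes mass less than $2\beta=1/m$. Thus at least $m+1$ experts are selected, with no arcs between them.

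For distinct selected experts $e,e'$ we have

$$g_{e'}(y^e)-v(y^e)\le z_{e'}<g_{e'}(y^{e'})-v(y^{e'})-7\varepsilon.$$

The options $(y^e,v(y^e))$ for $m+1$ of the selected experts give the second alternative. □

The functions $g_e$ need not belong to $\mathcal H$, so the second alternative can occur. In that case, denote the post-decision states of the menu by $y^0,\dots,y^m$.

Some $V_{e_i}$ must be covered by the $2(m+1)$ sets $V_{e_i}^\pm(y^j)$. Otherwise each $V_{e_i}$ would contain an $h_i$ such that $\bar h_i$ is within $3\varepsilon$ of $g_{e_i}$ on the menu. Then $h_i$ would $\varepsilon$-prefer option $i$ for every $i$, contradicting $\mathrm{rk}_\varepsilon=m$.

We *split* this expert: we replace it by the nonempty sets among these, each with weight $w_{e_i}/(2m+2)$. A split does not increase $W$. By Lemma 5, only finitely many consecutive splits are possible. Splitting therefore ends with a balanced function.

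### 2.2 Test a gain and search over gains

Set $\Lambda=(\ell+1)\log(8AT/\delta)$ and $\kappa=\lceil324Hm\Lambda\rceil$. Figure 1 describes a run and Figure 2 the full algorithm, which stops at time $T$.

> **Input:** target $\rho\in[0,1]$, slack $\eta\in(0,1/16]$, length $n$.
>
> **Initialization:** $B=12H/\eta$, and one expert with set $\mathcal H$ and weight 1.
>
> **For each episode do**
>
> 1. Split experts until a balanced $v:\mathcal Y\to[0,2H]$ exists. Set $E_e=1$ for all $e$, and $Z=\emptyset$.
> 2. **While** $\bar w(Z)<1/(4m)$ **do**
>    - Play an action attaining $Lv(s_t)$ and observe $s_{t+1}$. If the run has now lasted $n$ steps, stop and **pass**.
>    - Put $V_t=b(s_t,a_t)+v(y_t)$ and $F_t=1-\dfrac{X_t(v)-\rho}{B-V_t}$.
>    - Put $\lambda_t(e)=\dfrac{\mathbf 1\{e\in N(y_t)\setminus Z\}}{4m\,\bar w(N(y_t)\setminus Z)}$.
>    - Multiply each $E_e$ by $F_t^{\lambda_t(e)}$. Add to $Z$ every expert with $E_e\ge2$.
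> 3. Multiply each $w_e$ by $4/(3+E_e)$.
> 4. For each existing expert $e$ and each step $t$ of the episode, add as new experts the nonempty sets among $V_e^-(y_t)$ and $V_e^+(f(s_{t+1},a))$, $a\in\mathcal A$. Give each the weight $w_e/((A+1)T)$.
> 5. If $W<e^{-\Lambda}$, stop and **reject**.

Figure 1: One run.

> **Initialization:** $u=1$ and level $j=4$.
>
> **Repeat:** perform a run with $\rho=\max\{u-2^{-j},0\}$, $\eta=2^{-j}$ and $n=\kappa4^j$.
>
> - If it passes, set $j\leftarrow j+1$.
> - If it rejects, set $u\leftarrow\rho$ and $j\leftarrow\max\{j-1,4\}$.

Figure 2: Search for the gain.

## 3 Regret analysis

If $\kappa>T$, Theorem 1 follows from $\Delta(T)\le T$. We therefore assume $\kappa\le T$, which gives $m\le T$.

Write $U_t=Lv(s_t)$, using the function $v$ of the current episode. Then $V_t\in[0,5H]$ and $U_t=r_t+V_t\in[0,6H]$. Since $B\ge192H$, we have $F_t\in[1/2,3/2]$.

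Balance and the loop condition give $\lambda_t(e)\in[0,1]$. Experts in $Z$ are no longer updated, so $E_e\le3$ always. Finally, $\sum_e\bar w_e\lambda_t(e)=1/(4m)$. Hence, throughout an episode,

$$\sum_e\bar w_e\log E_e=\frac1{4m}\sum_t\log F_t.\tag2$$

### 3.1 The reward and the outcome of a run

**Lemma 7.** *Along every sequence of states, and however the run ends, its steps satisfy $\sum_t(\rho-\eta-r_t)\le\kappa/\eta$.*

*Proof.* For the analysis, we perform the update of the $E_e$ also at the last step of the run. Consider an episode with steps $t_0,\dots,t_1$, and let $\Gamma=\sum_{t=t_0}^{t_1}(\rho-\eta-r_t)$. We have $F_t=(B+\rho-U_{t+1})/(B+r_t-U_t)$, so

$$\prod_{t=t_0}^{t_1}F_t=\frac{B+\rho-U_{t_1+1}}{B+\rho-U_{t_0}}\ \prod_{t=t_0}^{t_1}\frac{B+\rho-U_t}{B+r_t-U_t}.$$

Apply $\log(x/x')\ge(x-x')/x$ to each factor. The first contributes at least $-12H/B=-\eta$. For the others, use

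$$\Big|\frac1{B+\rho-U_t}-\frac1B\Big|\le\frac{12H}{B^2}=\frac\eta B.$$

This gives

$$\sum_{t=t_0}^{t_1}\log F_t\ge\Gamma/B-\eta.\tag3$$

Next, for $0<x\le3$,

$$\frac4{3+x}\le1-\frac14\log x-\frac1{40}\mathbf 1\{x\ge2\}.\tag4$$

Indeed, $1-\frac14\log x-\frac4{3+x}$ has derivative $\frac{(x-1)(9-x)}{4x(3+x)^2}$. It vanishes at 1 and exceeds $1/40$ at 2.

A completed episode has $\bar w(Z)\ge1/(4m)$. By (2), (3) and (4), Step 3 multiplies $W$ by at most

$$1-\frac1{16m}\Big(\frac\Gamma B-\eta+\frac1{10}\Big)\le\exp\Big(-\frac\Gamma{16mB}\Big).$$

Step 4 multiplies $W$ by at most $1+(t_1-t_0+1)/T$. Over the whole run, these factors have product at most $e$.

Every episode before the last one is completed and ends with $W\ge e^{-\Lambda}$. Their values of $\Gamma$ therefore sum to at most $16mB(\Lambda+1)$.

For the last episode, (2), (3) and $E_e\le3$ give $\Gamma\le B(4m\log3+\eta)\le5mB$. Since $\Lambda>2$, the total is at most $27mB\Lambda\le\kappa/\eta$. □

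Put $\rho^\circ=\rho^*-13\varepsilon$.

**Lemma 8.** *Conditionally on the past, a run with $\rho\le\rho^\circ$ rejects with probability at most $\delta/T$.*

*Proof.* We follow one expert whose set contains $h^*$, beginning with the initial expert. When it is split, we move to the first child containing $h^*$. Call an episode *faulty* if one of the sets created from the followed expert in Step 4 contains $h^*$. In that case we move to the first such set.

By Lemma 5 there are at most $\ell$ moves in total. Each divides the followed weight by at most $4AT$.

The followed expert $e$ is fixed at the start of each episode. Define

$$F_t^*=1-\frac{X_t(h^*)-\rho^*}{B-V_t}>0,\qquad E^*=\prod_t(F_t^*)^{\lambda_t(e)},$$

where the product is over the steps of the episode so far.

Both $V_t$ and $\lambda_t(e)$ are $\mathcal F_t$-measurable. By (R) and Jensen's inequality, $\mathbb E[(F_t^*)^{\lambda_t(e)}\mid\mathcal F_t]\le1$. Hence the product of $(3+E^*)/4$ over all past episodes and the current one is a nonnegative supermartingale starting at 1. By Ville's inequality, it never exceeds $T/\delta$, except with probability $\delta/T$.

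At each step of an episode that is not faulty, we have $\bar h^*(y_t)\ge g_e(y_t)-3\varepsilon$. We also have $\bar h^*\le g_e+3\varepsilon$ at every post-decision state available from $s_{t+1}$. Thus $X_t(g_e)\ge X_t(h^*)-6\varepsilon$.

Whenever $\lambda_t(e)>0$, inequality (1) now gives $X_t(v)-\rho\ge X_t(h^*)-\rho^*$, that is, $F_t\le F_t^*$. So $E_e\le E^*$ in such an episode.

In a faulty episode, $E_e\le3$ gives $3+E_e\le2(3+E^*)$. There are at most $\ell$ faulty episodes.

Outside the exceptional event, the followed weight is therefore always at least $(8AT)^{-\ell}\delta/T\ge e^{-\Lambda}$. The run does not reject. □

### 3.2 Proof of Theorem 1

If $\rho^\circ\le0$, then $\Delta(T)\le13\varepsilon T$. Assume that $\rho^\circ>0$.

There are at most $T$ runs. By Lemma 8, with probability at least $1-\delta$, every rejected target exceeds $\rho^\circ$. On this event $\xi:=u-\rho^\circ$ stays nonnegative, and a rejection at level $j$ lowers it by exactly $2^{-j}$.

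Define the *cost* of a run as $\sum_t(\rho^\circ-r_t)$. By Lemma 7, a run at level $j$ lasting $n'\le\kappa4^j$ steps costs at most

$$\kappa2^j+(2\cdot2^{-j}-\xi)n'\le3\kappa2^j-\xi n'.$$

There are at most 16 rejections at level 4, and together they cost at most $768\kappa$.

Charge each rejection at a level $j+1\ge5$ to the latest preceding pass at level $j$. No pass is charged twice. A pass at level $j$, together with its charge, costs at most

$$\kappa2^j(9-\xi2^j).$$

This is positive only when $\xi<9\cdot2^{-j}$. Between two passes at level $j$ there is a rejection at level $j+1$, which lowers $\xi$ by $2^{-j-1}$. So at most 18 passes at level $j$ have positive total cost, and together they contribute at most $162\kappa2^j$.

A pass at level $j$ requires $\kappa4^j\le T$. Summing over levels gives at most $324\sqrt{\kappa T}$.

A final unfinished run is either at level 4 or one level above an earlier pass. It costs at most $48\kappa+6\sqrt{\kappa T}$. Altogether,

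$$\Delta(T)\le13\varepsilon T+330\sqrt{\kappa T}+816\kappa.$$

Since $\kappa\le T$, the theorem follows. □

### 3.3 Proof of Theorem 2

**The problem.** Let $(y_{\nu,i},c_{\nu,i})_{i\le k}$ be the menu at node $\nu$, and let $\bar c_\nu$ be its largest price. Each option is preferred by some member of $\mathcal H$, so prices within a menu differ by less than $H$.

The states are pairs $(\nu,x)$, where $\nu$ is an internal node and $x\in\{0,1\}$. For action $i$ in such a state, set

$$f=y_{\nu,i},\qquad r=x,\qquad b=\bar c_\nu-c_{\nu,i}+2Hx\in[0,3H].$$

Play starts at the root with $x=0$. Put $J=2H+1$, $T'=\lfloor T/20\rfloor$ and

$$\gamma=\min\Big\{\varepsilon,\ 2^{-11},\ \sqrt{\frac{kKJ}{256T'}}\Big\},\qquad M=\min\Big\{T',\Big\lfloor\frac{kJ}{128\gamma^2}\Big\rfloor\Big\},\qquad K'=\Big\lfloor\frac{T'}M\Big\rfloor.$$

Then $1\le K'\le K$ and $T'/2\le MK'\le T'$. If $K'>1$, then $\gamma M\ge kJ/(256\gamma)\ge16J$.

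**The opponent.** Choose a root-to-leaf path uniformly at random. Let $h^*\in\mathcal H$ $\varepsilon$-prefer its options. The opponent leads the learner through the first $K'$ nodes of the path, as follows.

- From $(\nu,1)$, it moves to $(\nu,0)$ with probability $1/(2J)$, and otherwise stays.
- The first $M$ visits to $(\nu,0)$ are *trials*. A trial is *wrong* if the action is not the path's option. The next state is $(\nu,1)$ with probability $(1/2-\gamma\mathbf 1\{\text{wrong}\})/J$, and otherwise $(\nu,0)$.
- At the next visit to $(\nu,0)$, it *jumps* to $(\nu',1)$, where $\nu'$ is the next node. At the $K'$-th node there is no jump, and all later visits are treated as correct trials.

To check (R), put $\mu_\nu=\max_i\{h^*(y_{\nu,i})+\bar c_\nu-c_{\nu,i}\}\in[0,2H]$. Then $Lh^*(\nu,x)=\mu_\nu+Jx$. Also, $b+h^*(f)\le\mu_\nu+2Hx$, with slack at least $\varepsilon$ for a wrong action.

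The conditional mean of $X_t(h^*)$ is thus at least $J-\frac12-2H=\frac12$ when $x=1$. It is at least $\frac12$ in a trial, because $\gamma\le\varepsilon$. It is at least $J-2H=1$ in a jump. So (R) holds with $\rho^*=\frac12$.

**The regret.** Let $x_t$ be the second coordinate of $s_t$. The conditional mean of $\frac12-r_t-J(x_{t+1}-x_t)$ is $\gamma$ in a wrong trial and $\frac12-J$ in a jump. It is zero at all other steps. Hence

$$\mathbb E\,\Delta(T)\ge\gamma\,\mathbb E[\text{number of wrong trials up to time }T]-J(K'-1).\tag5$$

Extend the learner arbitrarily beyond time $T$. Given the history on arrival at a node, the correct option there is uniform. Let $n_i$ count the trials of option $i$ at this node.

Compare the law $P_i$ under which $i$ is correct with the law $P_0$ under which every option is wrong. The Bernoulli divergence satisfies $\mathrm{kl}(q,p)\le(p-q)^2/(p(1-p))$, so the chain rule gives

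$$\mathrm{KL}(P_0,P_i)\le\frac{4\gamma^2}J\,\mathbb E_0n_i.$$

By Pinsker's and Jensen's inequalities,

$$\frac1k\sum_i\mathbb E_in_i\le\frac Mk+M\sqrt{\frac{2\gamma^2M}{Jk}}\le\frac{5M}8.$$

The expected total number of wrong trials is therefore at least $3MK'/8$.

The expected time needed for all $MK'$ trials is at most $2MK'+(2J+1)(K'-1)\le5MK'\le T/4$. By Markov's inequality, they are all completed by time $T$ with probability at least $3/4$. So the expectation in (5) is at least $MK'/8$, and

$$\mathbb E\,\Delta(T)\ge\frac{\gamma MK'}8-J(K'-1)\ge\frac{\gamma MK'}{16}\ge\frac{\gamma T'}{32}.$$

Some path attains this average. Substituting $\gamma$ proves the theorem. □

### 3.4 Proof of Corollary 4

Functions associated with different leaves of a shattered tree are more than $\varepsilon$ apart in supremum norm. So if $\mathcal H$ is covered by $N$ sets of diameter at most $\varepsilon$, then $\mathrm{dp}_\varepsilon\le\log_2N$. For the upper bounds we take $\varepsilon=1/T$.

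(a) Covering the parameter cube gives $\mathrm{dp}_\varepsilon\le d\log_2\lceil H/\varepsilon\rceil$. Suppose that $h=\max_j(\theta_j+\phi_j)$ prefers option $i$ in a menu, and let $j$ attain the maximum at $y_i$. For $i'\ne i$,

$$\theta_j+\phi_j(y_i)-c_i>h(y_{i'})-c_{i'}\ge\theta_j+\phi_j(y_{i'})-c_{i'}.$$

So option $i$ is the unique best option for $\phi_j$. Different options need different features, whence $\mathrm{rk}_\varepsilon\le d$.

For the lower bound, take $\mathcal Y=\{1,\dots,d\}$, with $\phi_j(j)=0$ and $\phi_j=-\infty$ elsewhere. Then $\mathcal H=[0,H]^d$. Let $k=\lceil d/2\rceil$ and $K=\lfloor d/2\rfloor$. At each node offer, at price zero, $k$ points not chosen earlier on the path.

Given a path, assign the value $H(1-(j-1)/K)$ to its $j$-th point and zero to all other points. This $(H/d)$-shatters the tree. Theorem 2 gives $c\min\{T,HT/d,d\sqrt{HT}\}$, which is of order $d\sqrt{HT}$ for $T\ge Hd^4$.

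(b) Covering gives $\mathrm{dp}_\varepsilon\le k\log_2(Y\lceil H/\varepsilon\rceil)$. The options of a shattered menu have distinct post-decision states. Take an option minimizing $h_0(y_i)-c_i$. A function $h\le h_0$ that prefers it must differ from $h_0$ at every other option. Hence $\mathrm{rk}_\varepsilon\le k+1$.

(c) The sphere contains $e^{cd}$ points with pairwise inner products at most $1/4$. Offer them at price zero. The function with $\theta=y_i$ prefers option $i$ by at least $3/8$. Thus $\mathrm{rk}_{1/4}\ge e^{cd}$, and Corollary 3 applies.

(d) Choose one greedy action for $h^*$ in each state, and set $h^*$ to zero outside the resulting post-decision states. This leaves $Lh^*$ unchanged and preserves (R). We may therefore use the class of functions with at most $\min\{S,Y\}$ nonzero values. It has

$$\mathrm{rk}_\varepsilon\le Y,\qquad \mathrm{dp}_\varepsilon\le\min\{S,Y\}\log_2(Y\lceil H/\varepsilon\rceil).$$

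Round the observed rewards to $\{0,1\}$ by unbiased coin tosses. In the algorithm, replace $r$ by its current Hoeffding upper confidence bound $\tilde r$, truncated at 1. With probability at least $1-\delta$, all the confidence intervals are valid.

Lemma 7 holds with $\tilde r_t$ in place of $r_t$. In Lemma 8, keep the true means in $F_t^*$. The comparison $F_t\le F_t^*$ remains valid, since raising rewards only raises $X_t(v)$. Theorem 1 thus bounds $\sum_t(\rho^*-\tilde r_t)$, with a second failure probability $\delta$.

The confidence widths sum to $\tilde O(\sqrt{SAT})$, and Azuma's inequality accounts for the reward noise. □

## 4 Discussion

For tabular episodic games with an unobserved opponent, Tian et al. (2021) obtained regret of order $T^{2/3}$. Appel and Kosoy (2025) reached $\sqrt T$ for episodic robust MDPs, using a betting estimator and a complexity measure defined on classes of models. Liu et al. (2026) obtained $\sqrt T$ in episodic uninformed Markov games. Those games allow simultaneous moves, which we do not treat. The guarantees for games with value function approximation in Jin et al. (2022) use observed opponent actions, completeness and a Bellman eluder condition. Corollary 3 concerns a single trajectory, and its condition on the value class is both necessary and sufficient.

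In single-agent learning, realizability alone is known to be insufficient for linear classes (Weisz et al., 2021). It is sufficient for episodic state aggregation (Dong et al., 2019). Aggregation is the case of Corollary 4(a) with features valued in $\{0,-\infty\}$. Max-plus bases come from numerical optimal control (Akian et al., 2008). I know of no earlier regret bound for them under realizability alone.

Several ideas in the proofs have earlier sources.

- Lemma 6 is related to the balanced points of Chen et al. (2024) for contraction maps. It is also related to the link between tropical rank and eigenvalues of min-max operators in Akian et al. (2012). Here the guaranteed mass depends on the rank instead of the ambient dimension.
- The creation of experts follows Ben-David et al. (2009), and splitting them is in the spirit of Hanneke et al. (2021).
- Figure 2 uses backtracking as in noisy binary search (Feige et al., 1994).
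- The two-state component and the change of measure in Theorem 2 follow Jaksch et al. (2010).

The results have three limitations. First, Corollary 3 leaves a gap between the maximum of the two dimensions and their product, although Corollary 4(a) shows that the product can be attained. Second, the lower bound uses the baseline and the slack in (R). It does not show that finite rank is necessary for a stationary MDP whose exact bias lies in the class. For stationary tabular MDPs, rates better than Corollary 4(d) are known (Zamir et al., 2026). Third, the algorithm needs $H$ and $T$, and it may maintain exponentially many experts.

## References

M. Akian, S. Gaubert and A. Guterman. Tropical polyhedra are equivalent to mean payoff games. *International Journal of Algebra and Computation*, 2012.

M. Akian, S. Gaubert and A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM Journal on Control and Optimization*, 2008.

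A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. arXiv:2403.19911, 2024.

M. Develin, F. Santos and B. Sturmfels. On the rank of a tropical matrix. *Combinatorial and Computational Geometry*, 2005.

S. Dong, B. Van Roy and Z. Zhou. Provably efficient reinforcement learning with aggregated states. Preprint, 2019.

U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.

T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 2010.

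C. Jin, Q. Liu and T. Yu. The power of exploiter: provable multi-agent RL in large state spaces. *ICML*, 2022.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

J. Liu, H. Luo, L. J. Ratliff and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 2015.

G. Tesauro. Temporal difference learning and TD-Gammon. *Communications of the ACM*, 1995.

Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. *ICML*, 2021.

Y. Wan. UCRL with post-decision state: regret analysis. Manuscript, n.d.

G. Weisz, P. Amortila and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

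G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
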